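# Galois-theoretic limits of closed-form results for semi-open queueing networks with backordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an exponential semi-open queueing network (SOQN) with backordering and $N$ resources. Otten, Krenzler, Xie, Daduna and Kruse found closed forms for its throughputs and for the idle probabilities of its constant-rate nodes. They also showed that an adjusted lost-customers network reproduces both exactly. We show where such results must stop.

Fix any routing matrix for which two constant-rate nodes lie on a common route, let $N\ge3$, and regard the arrival and service rates as variables. Then the mean external queue length and the probability of waiting cannot be expressed by radicals. At either of the two nodes, the same holds for the mean queue length and for the probability of each queue length $1,\dots,N$. These functions have algebraic degree at least $\binom{\lceil 3N/2\rceil}{N+1}$, whereas the lost-customers approximation has degree at most $N$. Unless the two nodes are in series, the idle probability is, up to affine changes, the only expectation of a function of the node's queue length that can be expressed by radicals.

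For networks consisting of just these two nodes we determine the degree exactly, and the threshold $N=3$ is sharp. For two constant-rate nodes in parallel the sharp threshold is $N=5$. We apply the results to robotic mobile fulfilment systems.

*MSC 2020 Subject Classification:* 60K25, 90B22, 12F10

*Keywords:* semi-open queueing network, backordering, lost customers, closed form, Galois group, algebraic degree

## 1. Introduction

Open and closed exponential queueing networks have product-form steady states. A semi-open queueing network (SOQN) lies between the two. Its customers come from outside, but each must hold one of $N$ resources while it passes through an inner network. Under backordering, customers who find no free resource wait in an external queue.

If the inner network is a single node, the steady state is explicit [3]. Larger networks are treated numerically or approximately, see e.g. Dallery [7] and Jia and Heragu [10]. Otten, Krenzler, Xie, Daduna and Kruse [13] showed that two kinds of quantities stay explicit in every such network: the throughputs, and the idle probabilities of nodes with constant service rate. They constructed a lost-customers network with an adjusted arrival rate which matches both, and used it to approximate the other quantities. They also state, without proof, that the steady state has no closed form when there is more than one node.

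A steady state without a closed form can still have many explicit averages. So it is natural to ask whether the list in [13] can be extended, for example by the mean queue length at a node.

### 1.1. Contribution I: Limits of closed forms

Suppose that $N\ge3$ and that some route visits two constant-rate nodes. We prove that the standard performance measures of these nodes, of the resource pool and of the external queue have no formula in radicals, apart from those found in [13]. We also give an exponential lower bound for their algebraic degree. The result holds for every routing matrix with this property, and the other nodes may have arbitrary load-dependent rates. Section 2.2 lists the measures covered.

The closest earlier work concerns the two-node tandem queue with blocking, which is a special SOQN. Konheim and Reiser [11] solved it in terms of the roots of a polynomial. Grassmann and Drekic [9] analysed its eigenvalues with Chebyshev polynomials, and our determinant formula extends this idea to general two-node routing. Such solutions do not show whether the roots cancel in a given performance measure, as they do in the idle probability.

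Galois theory has been used to exclude formulas in geometric optimisation [4], in graph drawing [5] and for termination probabilities of recursive Markov chains [8]. Its differential version has been applied to birth-and-death processes [1]. We follow the general strategy of the first three papers. The new steps are the Galois group for every two-node routing matrix and a criterion, based on the Poisson equation, which rules out cancellation of the roots.

### 1.2. Contribution II: Application to the lost-customers approximation and to RMFS

The adjusted arrival rate of [13] solves an equation of degree at most $N$. Under the assumptions above, no finite sequence of such adjustments can therefore reproduce the measures in question. In the robotic mobile fulfilment system (RMFS) of [13], with at least three robots, the idle probability is essentially the only statistic of a station's queue length that is matched exactly.

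### 1.3. Structure of the paper

Section 2 describes the model and states the results. Section 3 treats two nodes, and Section 4 reduces general networks to this case. Section 5 contains the applications and Section 6 concludes. The Galois group is computed in Appendix A.

### 1.4. Notation and preliminaries

The symmetric and alternating groups are $S_d$ and $A_d$. The column vector of ones is $\mathbf e$.

Let $\Phi$ be an algebraic function of the rates $\lambda,\mu_1,\dots,\mu_J$. We write $\deg\Phi$ and $\operatorname{Gal}\Phi$ for the degree and the Galois group of its minimal polynomial over $\mathbb C(\lambda,\mu_1,\dots,\mu_J)$. We say that $\Phi$ has a *closed form* if it can be obtained from the rates and complex constants by finitely many arithmetic operations and radicals.

A finite group *involves* $A_d$ if one of its subgroups maps onto $A_d$. For $d\ge5$, the groups which do not involve $A_d$ are closed under subgroups, quotients and extensions. They include all cyclic groups and $S_{d-1}$. Hence, **if $\operatorname{Gal}\Phi$ involves $A_d$ with $d\ge 5$, then $\Phi$ has no closed form, even if we may also solve any finite number of polynomial equations of degree less than $d$.**

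## 2. SOQN with backordering

### 2.1. Description of the model

We use the model of [13, Section 2.1]. Customers arrive in a Poisson stream of rate $\lambda$. Node $0$ is the pool of $N$ resources, and the inner nodes are $1,\dots,J$. A customer takes a free resource or waits for one under FCFS. The resource then moves according to an irreducible routing matrix $(r_{ij})_{i,j=0}^J$ with $r_{00}=0$. When it returns to node $0$, its customer leaves. A *route* is a sequence of inner nodes that a resource can follow, with positive probability, between two visits to node $0$.

With $n\geq1$ resources present, node $l$ serves at rate $\mu_l\phi_l(n)$, where $\phi_l(n)>0$. It is a *constant-rate node* if $\phi_l\equiv1$. The number $N$, the routing matrix and the functions $\phi_l$ are fixed. The *rates* $\lambda,\mu_1,\dots,\mu_J$ are variables.

The system is stable if and only if $\lambda<\lambda_{\max}$, the throughput of the saturated network [13, Proposition 1]. In steady state, let $X$ be the external queue length, let $\mathbf Y=(Y_1,\dots,Y_J)$ be the inner queue lengths, and let $Y_0$ be the number of free resources. A *performance measure* is a function of the stable rates of the form
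$$\Phi=E\,C(X,\mathbf Y),\qquad C(x,\mathbf n)=\gamma x+h(\mathbf n),$$
where the real number $\gamma$ and the real function $h$ do not depend on the rates.

If $\eta_j$ is the mean number of visits of a customer to a constant-rate node $j$, then by [13, Corollary 4]
$$P(Y_j=0)=1-\lambda\eta_j/\mu_j. \tag{1}$$

The *level* $\ell$ of a state is the total number of customers, and $\varnothing$ denotes the empty state. For a function $f$ on the states, $f_\ell$ is its vector of values on level $\ell$. For $\ell>N$ the generator $\mathbf Q$ acts by
$$(\mathbf Qf)_\ell=\lambda f_{\ell+1}+(U-\lambda I)f_\ell+Df_{\ell-1},$$
where $U$ and $D$ depend neither on $\ell$ nor on $\lambda$.

We use the following standard facts about stable quasi-birth-and-death processes [6, 12]. The steady-state distribution $\pi$ has a geometric tail, and downward passage times have all moments. Moreover,
$$\lambda\zeta^2I+\zeta(U-\lambda I)+D=(I-\zeta R)\,W\,(\zeta I-G). \tag{2}$$
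Here $G$ is the stochastic matrix of first passage to the next lower level, $W$ is invertible, and $R=-\lambda W^{-1}$ has spectral radius less than $1$.

The outer factors in (2) are never singular at the same $\zeta$, so $G$ depends analytically on the rates. As the minimal non-negative solution of a polynomial system, $G$ is also semialgebraic. Thus every performance measure is an analytic algebraic function on the connected set of stable rates.

### 2.2. Main results

Let $i\ne j$ be two constant-rate nodes. We distinguish three kinds of pairs and attach a number $d$ to each.

| Pair | Definition | $d$ |
|---|---|---|
| *parallel* | no route visits both nodes | $N$ |
| *serial* | on all routes that meet $\{i,j\}$, the first visit to this set is to one fixed node and the last visit is to the other | $\lceil 3N/2\rceil$ |
| *mixed* | all other cases | $2N$ |

A serial pair may have feedback. The condition $d\ge5$ means $N\ge5$ for a parallel pair and $N\ge3$ otherwise.

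We consider the following types of performance measures, where $g$ is a real function.

- **(a)** $E[\gamma X+h(\mathbf Y)]$ with $\gamma\ne0$.
- **(b)** $E\,g(Y_0)$ with $g(0)\ne g(N)$.
- **(c)** $E\,g(Y_j)$ with $\sum_{n=1}^Ng(n)\omega^n\ne0$ for $\omega=e^{2\pi\mathrm i/N}$.
- **(d)** If the pair is not serial: $E\,g(Y_j)$ with any $g$ that is not constant on $\{1,\dots,N\}$.

Type (b) includes the probability of waiting and the mean number of free resources. Type (c) includes $P(Y_j=n)$ for $1\le n\le N$. It also includes every $g$ that is monotone and not constant on $\{1,\dots,N\}$, because
$$(1-\omega^{-1})\sum_{n=1}^Ng(n)\omega^n=\sum_{n=2}^N\big(g(n)-g(n-1)\big)(1-\omega^{n-1})$$
and each $1-\omega^{n-1}$ has positive real part. So it covers all moments of $Y_j$, and $P(Y_j\ge n)$ for $2\le n\le N$.

**Theorem 1.** *Let $J=2$ and $N\ge2$, and let both nodes have constant rates.*

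*(i) If $d\le4$, every performance measure has a closed form.*

*(ii) If $d\ge5$ and $\Phi$ is of one of the types (a)–(d), then $\operatorname{Gal}\Phi$ involves $A_d$. If, in addition, the pair is not parallel, then $\deg\Phi=\binom d{N+1}$.*

**Theorem 2.** *Let $J\ge2$, and let $i,j$ be a pair of constant-rate nodes with $d\ge5$. If $\Phi$ is of one of the types (a)–(d), then $\operatorname{Gal}\Phi$ involves $A_d$, so $\Phi$ has no closed form. If, in addition, the pair is not parallel, then*
$$\deg\Phi\ge\binom d{N+1}.$$

Up to polynomial factors, this bound is $4^N$ for a mixed pair and $(27/4)^{N/2}$ for a serial pair. Type (d) and equation (1) give a converse to [13, Corollary 4].

**Corollary 3.** *Let $j$ belong to a non-serial pair of constant-rate nodes with $d\ge5$. Then $E\,g(Y_j)$ has a closed form if and only if $g(1)=\dots=g(N)$.*

## 3. Special case: $J=2$

In this section both nodes have constant rates. A loop at a node only rescales its rate, so we assume $r_{11}=r_{22}=0$. We label the nodes so that $j=2$, and index the states of each level by $n=n_2$.

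The proof has three steps. We first find the Galois group of the characteristic roots. We then show that a closed form forces all these roots to disappear from the solution of the Poisson equation. Finally, we show that this is impossible by switching off the arrivals.

### 3.1. The characteristic polynomial

Put
$$c_1=r_{01}r_{10},\qquad c_2=r_{02}r_{20},\qquad\kappa=1-r_{12}r_{21},\qquad s=\lambda/\mu_1,\qquad t=\lambda/\mu_2 .$$
Irreducibility gives $c_1,c_2<1$ and $\kappa>0$. Define
$$q(\zeta)=(r_{12}\zeta+r_{10}r_{02})(r_{21}\zeta+r_{20}r_{01})=(\zeta-c_1)(\zeta-c_2)-\kappa\zeta(\zeta-1). \tag{3}$$
The two expressions agree at $0$, at $1$ and in the coefficient of $\zeta^2$. The pair is serial exactly when $c_1=c_2=0$, and parallel exactly when $q$ is constant.

Let $H_0=1$, $H_1=u$ and $H_{n+1}=uH_n-vH_{n-1}$. These are homogenised Chebyshev polynomials:
$$H_n(u,v)=\prod_{m=1}^n\Big(u-2\sqrt v\cos\frac{\pi m}{n+1}\Big). \tag{4}$$
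The *characteristic polynomial* is $F=H_N(u,v)-H_{N-1}(u,v)$ with
$$u(\zeta)=\frac{st\,\zeta(1-\zeta)+t(\zeta-c_1)+s(\zeta-c_2)}{\kappa},\qquad v(\zeta)=\frac{st\,q(\zeta)}{\kappa^2}.$$
It has degree $2N$ in $\zeta$.

Let $M(\zeta)=\lambda(1-\zeta)I-U-D/\zeta$. Let $U_\ell$ be the block of $\mathbf Q$ within level $\ell$ when $\lambda=0$, so that $U_\ell=U$ for $\ell\ge N$.

**Lemma 4.** *We have*
$$\det M(\zeta)=\lambda(1-\zeta)\Big(\frac{\kappa\mu_1\mu_2}{\lambda\zeta}\Big)^NF(\zeta), \tag{5}$$
$$\det(-U_\ell)=\kappa\mu_1\mu_2\,H_{\ell-1}\big(\mu_1+\mu_2,\,(1-\kappa)\mu_1\mu_2\big),\qquad1\le\ell\le N. \tag{6}$$

*Proof.* Consider a tridiagonal matrix of order $n+1$ with diagonal
$$(\theta+\alpha,\ \theta+\alpha+\beta,\ \dots,\ \theta+\alpha+\beta,\ \theta+\beta),$$
in which each pair of opposite off-diagonal entries has product $\delta$. Expanding in the first and last rows gives the determinant
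$$H_{n+1}-(\alpha+\beta)H_n+\alpha\beta H_{n-1}=\theta H_n+(\alpha\beta-\delta)H_{n-1},$$
where the polynomials are evaluated at $(\theta+\alpha+\beta,\delta)$.

The matrix $M(\zeta)$ has this form with $n=N$ and
$$\theta=\lambda(1-\zeta),\quad\alpha=\mu_1(1-c_1/\zeta),\quad\beta=\mu_2(1-c_2/\zeta),\quad\delta=\mu_1\mu_2q(\zeta)/\zeta^2 .$$
Put $b=\kappa\mu_1\mu_2/(\lambda\zeta)$. Then $\theta+\alpha+\beta=bu$ and $\delta=b^2v$, and (3) gives $\alpha\beta-\delta=-\theta b$. This proves (5).

For (6), take $n=\ell$, $\theta=0$, $\alpha=\mu_1$, $\beta=\mu_2$ and $\delta=(1-\kappa)\mu_1\mu_2$. ∎

**Proposition 5.** *Let $N\ge2$, and let $\Gamma$ be the Galois group of $F$ over $\mathbb C(\lambda,\mu_1,\mu_2)$. The non-zero roots of $F$ are simple.*

*(i) For a mixed pair there are $2N$ of them, and $\Gamma=S_{2N}$.*

*(ii) For a parallel pair there are $2N$ of them. They form $N$ couples, each with sum $1+1/s+1/t$, and $\Gamma=S_2\wr S_N$ consists of all permutations which map couples to couples.*

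*(iii) For a serial pair there are $d=\lceil3N/2\rceil$ of them, and $\Gamma\supseteq A_d$.*

The proof is given in Appendix A.

### 3.2. The Poisson equation

Let $\mathbf Q_0$ be the generator with $\lambda=0$. The *draining cost* $f^0$ is the solution of
$$\mathbf Q_0f^0=C(\varnothing)-C,\qquad f^0(\varnothing)=0. \tag{7}$$
It is the expected integral of $C-C(\varnothing)$ until the system without arrivals is empty. Equation (7) is solved level by level by inverting the matrices $U_\ell$. So the values of $f^0$ are rational functions of $\mu_1,\mu_2$, and they are finite wherever the determinants (6) are non-zero.

We call a function $f$ *eventually quadratic* if, for $\ell\geq 2N+1$, the vector $f_\ell$ is a polynomial in $\ell$ of degree at most two.

**Proposition 6.** *Let $N\ge2$ and let $\Phi$ be any performance measure.*

*(i) $\Phi$ lies in the splitting field of $F$. It is fixed by the stabiliser in $\Gamma$ of a certain set of $N+1$ non-zero roots.*

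*(ii) If $d\ge5$ and $\operatorname{Gal}\Phi$ does not involve $A_d$, then $f^0$ is eventually quadratic.*

*Proof.* Let $\Bbbk\subset\mathbb C$ be a countable algebraically closed field which contains the routing probabilities, the values of $C$ and the constants in the minimal polynomial of $\Phi$. Fix stable rates which are algebraically independent over $\Bbbk$. Then $K=\Bbbk(\lambda,\mu_1,\mu_2)\subset\mathbb C$ is a copy of the rational function field.

Degrees and Galois groups do not change when the constant field $\mathbb C$ is replaced by $\Bbbk$. So we may treat $\Phi$ and the roots of $F$ as complex numbers. Let $L\subset\mathbb C$ be the splitting field of $F$ over $K$.

**The roots.** By (2) and (5), $\det(I-\zeta R)\det(\zeta I-G)$ is a constant multiple of $\zeta(1-\zeta)F(\zeta)$. Since $R$ is invertible, exactly $N+1$ roots of $F$ have modulus greater than $1$. Let $B$ be the set of the remaining non-zero roots. We have $F(1)\ne0$, because $\Gamma$ is transitive on the non-zero roots. Thus the non-zero eigenvalues of $G$ are $1$ and the elements of $B$, and all are simple.

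For $\zeta>0$, the matrix $-M(\zeta)$ is irreducible and has non-negative off-diagonal entries. Its Perron eigenvalue vanishes at $\zeta=1$, has derivative $\lambda-\lambda_{\max}<0$ there, and tends to infinity with $\zeta$. Hence $F$ has a root $\zeta_*>1$ for which the kernel of $M(\zeta_*)$ is spanned by a strictly positive vector $\mathbf v_*$.

**(i)** Consider the Poisson equation
$$\mathbf Qf=\Phi-C,\qquad f(\varnothing)=0. \tag{8}$$
One solution is the expected integral of $C-\Phi$ up to the first visit to $\varnothing$. By the strong Markov property, it satisfies $f_\ell=Gf_{\ell-1}+\mathbf b_0+\ell\mathbf b_1$ for $\ell>N$, with constant vectors $\mathbf b_0,\mathbf b_1$. The nilpotent part of $G$ vanishes after $N+1$ steps. Therefore
$$f_\ell=\mathbf p(\ell)+\sum_{\zeta\in B}\zeta^\ell\,\mathbf v_\zeta,\qquad\ell\ge2N+1, \tag{9}$$
with a vector polynomial $\mathbf p$ of degree at most two.

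The pair $(f,\Phi)$ is the only solution of (8) and (9), even when $\Phi$ is treated as an unknown. Indeed, (9) makes $f$ integrable with respect to $\pi$, so integrating (8) determines $\Phi$. The difference of two solutions is then an integrable harmonic function, hence constant, hence zero.

Equations (8) and (9) form a linear system over $L$ in finitely many unknowns: $\Phi$, the values of $f$ below level $2N+1$, the coefficients of $\mathbf p$, and the vectors $\mathbf v_\zeta$. Its unique solution lies in $L$.

For $\tau\in\Gamma$, the pair $(\tau f,\tau\Phi)$ solves the same system with $\tau B$ in place of $B$. So $\tau B=B$ implies $\tau\Phi=\Phi$. Since $B$ omits exactly $N+1$ non-zero roots, this proves (i).

**(ii)** For a non-parallel pair let $\Gamma_0=A_d$. For a parallel pair let $\Gamma_0\subset S_2\wr S_N$ consist of the even permutations of the couples, combined with an even number of exchanges within couples. In both cases $\Gamma_0$ is perfect, and $A_d$ is its only non-abelian composition factor. So each non-trivial quotient of $\Gamma_0$ involves $A_d$. The assumption therefore implies that $\Gamma_0$ fixes $\Phi$.

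Let $\zeta\in B$. We claim that there is $\tau\in\Gamma_0$ with
$$\tau\zeta=\zeta_*,\qquad\tau B\subseteq B\cup\{\zeta_*\}. \tag{10}$$
For a non-parallel pair this holds because $A_d$ is $(d-2)$-transitive and $|B|=d-N-1$.

For a parallel pair, stability gives $\lambda<\mu_1+\mu_2$, so the sum of each couple exceeds $2$. Hence $B$ consists of $N-1$ roots from different couples. Choose another such set $B'\subset B\cup\{\zeta_*\}$ which contains $\zeta_*$. Take an even permutation of the couples which sends the couple missed by $B$ to the one missed by $B'$, and the couple of $\zeta$ to that of $\zeta_*$. Exchanges within couples then map $B$ onto $B'$. If necessary, an exchange in the missed couple corrects the parity. This proves (10).

Since $\tau\Phi=\Phi$, the function $\Delta=\tau f-f$ satisfies $\mathbf Q\Delta=0$. By (9) and (10),
$$\Delta_\ell=\zeta_*^{\ell}\,\tau\mathbf v_\zeta+O(\ell^2).$$
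Hence $M(\zeta_*)\tau\mathbf v_\zeta=0$, so $\tau\mathbf v_\zeta=\beta\mathbf v_*$ for some $\beta\in\mathbb C$. If $\beta\ne0$, the harmonic function $\operatorname{Re}(\Delta/\beta)$ tends to $+\infty$ and so attains its minimum. By irreducibility it is then constant, a contradiction. Thus $\mathbf v_\zeta=0$ for every $\zeta\in B$.

Now $(f,\Phi)$ is the unique eventually quadratic solution of (8). This is a linear system over $K$, so its solution lies in $K$. We may therefore read (8) as an identity between rational functions of the rates.

Let $m\ge0$ be minimal such that $\lambda^mf$ and $\lambda^m\Phi$ have no pole along $\lambda=0$. It exists because $f$ is described by finitely many coefficients. Suppose $m>0$. The values $\bar f,\bar\Phi$ of these products at $\lambda=0$ satisfy $\mathbf Q_0\bar f=\bar\Phi$ and $\bar f(\varnothing)=0$. The equation at $\varnothing$ gives $\bar\Phi=0$, and induction over the levels gives $\bar f=0$. This contradicts minimality.

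So $m=0$. Setting $\lambda=0$ in (8) yields an eventually quadratic solution of (7). ∎

### 3.3. The system without arrivals

The main idea of the next proof is to choose complex service rates at which the saturated throughput vanishes while the draining cost stays finite.

**Proposition 7.** *Let $N\ge3$. Let $\Phi$ be of type (a), (b) or (c), or of type (d) with $g(0)=g(1)=0$. Then $f^0$ is not eventually quadratic.*

*Proof.* Suppose that $f^0_\ell=\mathbf p_2\ell^2+\mathbf p_1\ell+\mathbf p_0$ for $\ell\ge2N+1$. The coefficients are fixed linear combinations of values of $f^0$. So they are finite wherever the determinants (6) are non-zero.

Let $\tilde{\mathbf h}$ be the vector with entries $h(N-n,n)-h(0,0)$, $0\le n\le N$, and let $T=U+D$. Comparing powers of $\ell$ in (7) gives
$$T\mathbf p_2=0,\qquad T\mathbf p_1-2D\mathbf p_2=-\gamma\mathbf e,\qquad T\mathbf p_0-D\mathbf p_1+D\mathbf p_2=\gamma N\mathbf e-\tilde{\mathbf h}. \tag{11}$$

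The matrix $T$ generates a birth-and-death process with birth rate $\mu_1(1-c_1)$ and death rate $\mu_2(1-c_2)$. Let $\omega$ be the ratio of these two rates. The right kernel of $T$ is spanned by $\mathbf e$, and the left kernel by $\mathbf a=(1,\omega,\dots,\omega^N)$. Moreover,
$$\mathbf aD\mathbf e=(\mu_1r_{10}+\mu_2r_{20}\,\omega)(1+\omega+\dots+\omega^{N-1}).$$

Call an $N$-th root of unity $\omega\ne1$ *regular* if the determinants (6) are non-zero at the complex rates
$$\mu_1=\rho\omega,\qquad\mu_2=1,\qquad\text{where }\rho=\frac{1-c_2}{1-c_1}>0.$$
At these rates $\mathbf aD\mathbf e=0$ and $\mathbf a\mathbf e=1$.

By (11), $\mathbf p_2=p_2\mathbf e$ for a rational function $p_2$, and $2p_2\,\mathbf aD\mathbf e=\gamma\,\mathbf a\mathbf e$. Evaluating at a regular root gives $\gamma=0$. Then $p_2$ vanishes identically, $\mathbf p_1=p_1\mathbf e$, and $p_1\,\mathbf aD\mathbf e=\mathbf a\tilde{\mathbf h}$. Thus every regular root $\omega$ gives
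$$\gamma=0\qquad\text{and}\qquad\sum_{n=0}^N\omega^n\big(h(N-n,n)-h(0,0)\big)=0. \tag{12}$$

To find regular roots, write $\omega=e^{2\mathrm i\vartheta}$ with $0<\vartheta<\pi$. By (4) and (6), $\omega$ is regular unless
$$(\rho^{1/2}+\rho^{-1/2})\cos\vartheta+\mathrm i(\rho^{1/2}-\rho^{-1/2})\sin\vartheta=2\sqrt{1-\kappa}\,\cos\frac{\pi m}{\ell} \tag{13}$$
for some $1\le m<\ell\le N$.

For $\vartheta=\pi/N$, the real part of the left-hand side is at least $2\cos(\pi/N)$. This is positive since $N\ge3$, and it exceeds the right-hand side since $\kappa>0$. So $e^{2\pi\mathrm i/N}$ is always regular.

**Types (a)–(c).** The first part of (12) excludes type (a). The sum in (12) equals $g(0)-g(N)$ for type (b), and $\sum_{n=1}^Ng(n)\omega^n$ for type (c). Both are non-zero.

**Type (d) with $c_2=0$.** The pair is not serial, so $c_1>0$ and $\rho\ne1$. The left-hand side of (13) is then not real, and all $N$-th roots of unity $\omega\ne1$ are regular. Hence $\sum_{n=1}^Ng(n)\omega^n=0$ for all of them. This makes $g$ constant on $\{1,\dots,N\}$, a contradiction.

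**Type (d) with $c_2>0$.** Let $y\ge2$ be minimal with $g(y)\ne0$. Start with $x$ waiting customers, $N-y$ resources at node 1 and $y$ resources at node 2. Put $\mu_2=1$ and let $\mu_1\downarrow0$.

The expected total busy time of node 2 is bounded uniformly in $\mu_1$, from this state and from every state reachable from it. So the event that node 1 ever completes a service while node 2 is busy has probability $O(\mu_1)$, and it changes the expected cost by $O(\mu_1)$.

Outside this event, the queue at node 2 decreases to zero and afterwards never exceeds one. Cost then accrues only during the initial stay at length $y$. A service completion prolongs this stay with probability $c_2$ as long as a customer is waiting. Hence
$$f^0(x,N-y,y)\longrightarrow g(y)\,(1+c_2+\dots+c_2^{\,x}).$$
For $x\ge N+1$ the left-hand side is a polynomial in $x$ of degree at most two, so the limit is too. This is impossible because $0<c_2<1$. ∎

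### 3.4. Proof of Theorem 1 and an example

*Proof of Theorem 1.* If $d\le4$, the group $\Gamma$ is solvable by Proposition 5. So (i) follows from Proposition 6(i).

Let $d\ge5$. By (1), subtracting $g(0)+(g(1)-g(0))1_{\{n\ge1\}}$ from $g$ changes $E\,g(Y_2)$ only by a rational function. For type (d) we may therefore assume $g(0)=g(1)=0$. Propositions 6(ii) and 7 now show that $\operatorname{Gal}\Phi$ involves $A_d$.

Let the pair be non-parallel. Then $\Gamma$ is $A_d$ or $S_d$, and $d/2<N+1<d$. So the stabiliser of a set of $N+1$ roots is a maximal subgroup of index $\binom d{N+1}$. One such stabiliser fixes $\Phi$, and $\Gamma$ does not. Hence this index equals $\deg\Phi$. ∎

**Example 8.** The obstruction also occurs for small integer rates. Take a tandem line $0\to1\to2\to0$ with $N=3$, $\lambda=1$, $\mu_1=2$ and $\mu_2=3$. The non-zero roots of $F$ are those of
$$\zeta^5-18\zeta^4+114\zeta^3-300\zeta^2+288\zeta-36 .$$
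This polynomial is irreducible modulo 5. Modulo 7 its irreducible factors are $\zeta-1$, $\zeta-4$ and $\zeta^3+\zeta^2+3\zeta+5$. Its Galois group over $\mathbb Q$ therefore contains $A_5$. Let $\zeta\approx0.146$ be its root in the unit disc.

Put $w_n=P(X=0,Y_1=0,Y_2=n)$ and $m_n=P(Y_2=n)$. Flow balance gives $w_1=w_0/3$, $m_0=2/3$ and $3m_{n+1}=2(m_n-w_n)$ for $n\le2$. Hence
$$144w_0+54w_2=49,\qquad EY_2=2w_0-\tfrac5{27}.$$
Now apply $\pi\mathbf Q=0$ to the function $\zeta^\ell\mathbf v(n_2)$, where $\mathbf v$ spans the kernel of $M(\zeta)$. This gives
$$2(6-\zeta)\,w_0=3(42-42\zeta+12\zeta^2-\zeta^3)\,w_2 .$$
So $w_0$ is an irrational element of the quintic field $\mathbb Q(\zeta)$, and it generates this field. Thus $P(Y_2=0)=2/3$, but the number $EY_2\approx0.469$ cannot be expressed by radicals over $\mathbb Q$.

## 4. General networks

We reduce Theorem 2 to Theorem 1 by making all other nodes infinitely fast.

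Let $p>0$ be the probability that a customer's route meets $\{i,j\}$. The *reduced network* is the two-node SOQN with arrival rate $p\lambda$ whose routes are obtained by conditioning on this event and deleting all other nodes. The pair is of the same kind in both networks. We mark the variables of the reduced network with a prime.

**Lemma 9.** *Let the reduced network be stable, and put $\mu_l=1/\sigma$ for all $l\notin\{i,j\}$. Then the full network is stable for small $\sigma>0$, and*
$$\lim_{\sigma\downarrow0}E[\gamma X+h(\mathbf Y)]=E[(\gamma/p)X'+h(\mathbf Y')],$$
*where $\mathbf Y'$ has zeros at the deleted nodes.*

*Proof.* Call a state a *transit state* if a node outside $\{0,i,j\}$ is occupied. Multiply all rates out of transit states by $\sigma$. This time change gives a quasi-birth-and-death generator $\mathbf Q^\sigma$ which is affine in $\sigma$ and so is also defined at $\sigma=0$.

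At $\sigma=0$, the process watched outside the transit states is the network in which the other nodes are passed in zero time. The empty state is reachable from every state. The phase process has a single closed class, and its mean level drift is negative because the reduced network is stable.

Hence there is a function $V$ of the phase such that $x+V$ has constant negative drift for $x\ge1$. For small $\varepsilon>0$, the function $\Lambda=e^{\varepsilon(x+V)}$ then satisfies
$$\mathbf Q^\sigma\Lambda\le-\varepsilon'\Lambda+\text{const}$$
with some $\varepsilon'>0$. This holds at $\sigma=0$ and, by continuity of the finitely many transition rates, uniformly for small $\sigma$.

The stationary distributions of $\mathbf Q^\sigma$ therefore exist and have uniformly bounded exponential moments. They converge, with their means, to the unique stationary distribution of $\mathbf Q^0$. Undoing the time change multiplies the weight of each transit state by $\sigma$. So the original distributions converge, with their means, to that of the zero-time network.

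In the zero-time network, customers who avoid $\{i,j\}$ delay nobody, and the others form the reduced network. A customer's waiting time is independent of its own route. Little's law thus gives $EX=EX'/p$. ∎

We also need a standard fact about specialisation.

**Lemma 10.** *Let $K$ be a field of characteristic zero, and let $\mathcal P\in K[\sigma,z]$ not be divisible by $\sigma$. Then the Galois group of $\mathcal P(0,z)$ over $K$ is a quotient of a subgroup of the Galois group of $\mathcal P$ over $K(\sigma)$.*

*Proof.* Extend the $\sigma$-adic valuation to the splitting field of $\mathcal P$. The residue field is Galois over $K$, and the decomposition group maps onto its Galois group. By Gauss's lemma, $\mathcal P$ is a product of primitive linear factors over the valuation ring. So $\mathcal P(0,z)$ splits in the residue field. ∎

*Proof of Theorem 2.* Start with the minimal polynomial of $\Phi$ and clear denominators. First make the rates $\mu_l$, $l\notin\{i,j\}$, equal one at a time, taking $\sigma$ to be the difference of two of them. Then take $\sigma$ to be the reciprocal of their common value.

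At each step, write the equation as a polynomial in $\sigma$ which is not divisible by $\sigma$, and set $\sigma=0$. The resulting polynomial is non-zero and annihilates the limit of $\Phi$. This follows from continuity in the first steps and from Lemma 9 in the last.

The final limit $\Phi'$ is a performance measure of the same type for the reduced network. Hence $\deg\Phi\ge\deg\Phi'$. By Lemma 10, $\operatorname{Gal}\Phi'$ is a quotient of a subgroup of $\operatorname{Gal}\Phi$. Theorem 1(ii) completes the proof. ∎

## 5. Application to the lost-customers approximation and to RMFS

### 5.1. The adjusted lost-customers network

In [13], the arrival rate $\lambda_{\mathrm{LC}}$ of the lost-customers network is chosen so that its throughput equals $\lambda$. The estimates in [13] for the inner nodes, the external queue and the task turnover time are rational functions of $\lambda_{\mathrm{LC}}$ and the rates.

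**Corollary 11.** *Let $N\ge3$, let two constant-rate nodes lie on a common route, and let $\Phi$ be of one of the types (a)–(d) for this pair. Then any given rational function of $\lambda_{\mathrm{LC}}$ and the rates differs from $\Phi$ for almost all stable rates. This holds for every choice of the adjusted rate, if there are several.*

*Proof.* The adjusted rate solves a non-zero polynomial equation of degree at most $N$ whose coefficients are rational in the rates [13, proof of Remark 14]. Almost all stable rates are algebraically independent over a countable algebraically closed field $\Bbbk$ that contains all constants involved. At such rates the estimate has degree at most $N$ over $\Bbbk(\lambda,\mu_1,\dots,\mu_J)$. By Theorem 2, $\Phi$ has degree at least $\binom d{N+1}>N$. ∎

Here $d>N$. So, by Section 1.4, further adjustments of degree at most $N$ cannot produce $\Phi$ either, however many are made in succession.

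### 5.2. The RMFS model

The RMFS of [13, Section 5.2] has three constant-rate nodes: the picking stations $\mathrm p_1,\mathrm p_2$ and the replenishment station $\mathrm r$. It also has eight travel nodes. A robot visits one picking station and then, with a probability strictly between 0 and 1, the replenishment station. Hence $\{\mathrm p_1,\mathrm r\}$ and $\{\mathrm p_2,\mathrm r\}$ are mixed pairs.

**Corollary 12.** *Consider this RMFS with $N\ge3$ robots, fixed routing probabilities and variable rates. The following functions have no closed form and have degree at least $\binom{2N}{N+1}$:*

*(i) the mean waiting time for a robot and the mean task turnover time;*

*(ii) $E\,g(Y_j)$ for $j\in\{\mathrm p_1,\mathrm p_2,\mathrm r\}$ and any $g$ that is not constant on $\{1,\dots,N\}$.*

*Proof.* The task turnover time runs from a task's arrival until picking starts. By Little's law, $\lambda$ times either mean in (i) is a performance measure with $\gamma=1$, which is of type (a). The measures in (ii) are of type (d). Now apply Theorem 2. ∎

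The numerical example in [13] needs at least 18 robots. For $N=18$, the mean picking queue length, as a function of the rates, has degree at least $\binom{36}{19}=8\,597\,496\,600$. Its lost-customers approximation has degree at most 18.

## 6. Conclusion

We have shown where the closed-form results of [13] end when $N\ge3$ and two constant-rate nodes share a route. At such a node the probability of queue length zero is rational. The probability of each queue length $1,\dots,N$, and the mean, have exponentially large degree and no closed form. For networks of two constant-rate nodes, the thresholds on $N$ are sharp.

The theorems concern exact formulas with variable rates. They do not limit numerical accuracy, and they do not exclude simplifications at special rates. We have not settled networks with $N=2$ and $J\ge3$, or other networks with $J\ge3$ that have no pair with $d\ge5$. Networks with fewer than two constant-rate nodes are also not covered. For serial pairs, we have not decided whether Corollary 3 extends to those $g$ for which the sum in (c) vanishes.

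## Appendix A. Omitted proofs

Put $V_n(x)=H_n(x,1)$, so that $V_n(2\cos\vartheta)=\sin((n+1)\vartheta)/\sin\vartheta$. Let $\psi=V_{N-1}/V_N$, a rational function of degree $N$. Then
$$H_N(wx,w^2)-H_{N-1}(wx,w^2)=w^{N-1}\big(wV_N(x)-V_{N-1}(x)\big). \tag{14}$$

**Lemma 13.** *The critical values of $\psi$ are finite and non-zero. The monodromy around each of them is a transposition, and these transpositions generate $S_N$.*

*Proof.* Differentiating $\psi(2\cos\vartheta)=\sin(N\vartheta)/\sin((N+1)\vartheta)$ gives
$$(x^2-4)\psi'=2N-(2N+1)x\psi+2(N+1)\psi^2 . \tag{15}$$
The poles of $\psi$ and its zero at infinity are simple, so they are not critical points.

At a critical point, (15) shows that $\psi\ne0$ and that $x$ is determined by $\psi(x)$. Differentiating (15) gives $(x^2-4)\psi''=-(2N+1)\psi\ne0$ there. So each critical fibre contains exactly one multiple point, and this point is double.

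Finally, a transitive group generated by transpositions is the full symmetric group. ∎

*Proof of Proposition 5(i) and (ii).* By symmetry we may assume $0<c_1<1$. Setting $s=0$ shows that $F(0)$ is not identically zero. We fix a large real $t$ and move $s$ in the complex plane. Each permutation of the roots obtained along a loop belongs to $\Gamma$.

**Step 1: permuting $N$ roots.** Put
$$s=\frac{\kappa w^2}{c_1(1-c_1)\,t},$$
with $w$ in a compact subset of $\mathbb C\setminus\{0\}$. Substitute $\zeta=c_1+\kappa(wx-w^2)/t$. By (3), $q(c_1)=\kappa c_1(1-c_1)$. Hence $u\to wx$ and $v\to w^2$ as $t\to\infty$, locally uniformly.

By (14), $F$ has $N$ roots at distance $O(1/t)$ from $c_1$. In the coordinate $x$ they converge to the solutions of $\psi(x)=w$. We call them the *small* roots.

Suppose that the pair is mixed, so that $q$ has degree one or two. For $\xi=O(t)$, the quadratic equation $u(\zeta)=\xi$ has one solution of size $O(1)$ and one solution $\zeta=1/s+O(1)$. At the latter, $v(\zeta)=v_\infty(1+O(1/t))$, where $v_\infty=v(1/s)$ has modulus of order $t$ or $t^2$. Taking $\xi=x\sqrt{v_\infty}$ gives
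$$v_\infty^{-N/2}F\to V_N(x).$$
So the other $N$ roots, the *large* ones, are simple for all $w$ in the compact set. This includes small discs around the critical values of $\psi$.

Now take loops in the $w$-plane which run to such a disc, encircle it and return along the same path. They fix all large roots. By Lemma 13, finitely many of them generate all permutations of the small roots, once $t$ is large.

Suppose instead that the pair is parallel. Then $v$ does not depend on $\zeta$, so $F$ is a polynomial in $u(\zeta)$. Its roots form couples with sum $1+1/s+1/t$, and $\Gamma$ maps couples to couples. Each couple has one small root, and we call its partner large. The same loops generate all permutations of the couples.

In both cases the $2N$ roots are simple for generic rates.

**Step 2: exchanging small and large roots.** On compact sets of $(\zeta,s)$ we have
$$(\kappa/t)^NF\to\chi(\zeta,s)^N,\qquad\chi(\zeta,s)=s\zeta(1-\zeta)+\zeta-c_1 .$$
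The discriminant $(1+s)^2-4c_1s$ of $\chi$ has two simple non-real zeros $s_0,\bar s_0$ of modulus one. At $s_0$ the double root is $\zeta_0=(1+\bar s_0)/2$. It is not real, so $q(\zeta_0)\ne0$ and $\zeta_0(1-\zeta_0)\ne0$.

Choose a small disc around $s_0$, and a path from $0$ to a boundary point $s_1$ of the disc which avoids $s_0$ and $\bar s_0$. Continue the simple root $c_1$ of $\chi(\cdot,0)$ along this path. By Rouché's theorem, for large $t$ exactly $N$ roots of $F$ stay near it throughout. After a slight perturbation of the path to avoid branch points, these are the continuations of the small roots. At $s_1$ the large roots therefore lie near the other root of $\chi(\cdot,s_1)$.

Let $x_1(\varepsilon),\dots,x_N(\varepsilon)$ be the roots of $V_N-\varepsilon V_{N-1}$. They are analytic and distinct near $\varepsilon=0$. Near $(\zeta_0,s_0)$ the function $v$ is of order $t$, and (14) gives
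$$F=\prod_{m=1}^N\big(u-\sqrt v\,x_m(1/\sqrt v)\big).$$
The $m$-th factor, multiplied by $\kappa/t$, equals
$$\chi(\zeta,s)-t^{-1/2}x_m(0)\sqrt{s\,q(\zeta)}+O(1/t).$$
It has two zeros near $\zeta_0$. At $s=s_1$, one is small and one is large. By the implicit function theorem, they have exactly one branch point in the disc. This branch point is simple and lies at
$$s^{(m)}=s_0+t^{-1/2}x_m(0)\,\frac{\sqrt{s_0\,q(\zeta_0)}}{\zeta_0(1-\zeta_0)}+O(1/t).$$

These $N$ points are distinct for large $t$, and zeros of different factors never meet. So a loop around $s^{(m)}$ alone exchanges one small root with one large root and fixes all the others. Every large root occurs in one of these transpositions.

Together with Step 1, they generate $S_{2N}$ in the mixed case. In the parallel case they are the exchanges within the couples, and we obtain $S_2\wr S_N$. ∎

*Proof of Proposition 5(iii).* We use the uniform position lemma [2, Chapter III, §1]: a generic line meets an irreducible complex plane curve transversally, and the monodromy group of the intersection points is the full symmetric group.

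For a serial pair, $q(\zeta)=\zeta((1-\kappa)\zeta+\kappa)$. With $a=1+1/s+1/t$ we have
$$u=\frac{st}{\kappa}\,\zeta(a-\zeta),\qquad v=\frac{st}{\kappa^2}\,\zeta\big((1-\kappa)\zeta+\kappa\big).$$
The lowest total degree of a monomial in $H_N-H_{N-1}$ is $\lfloor N/2\rfloor$. Both $u$ and $v$ have a simple zero at $\zeta=0$, where their ratio is the variable $a$. So $F$ vanishes there to order exactly $\lfloor N/2\rfloor$. This leaves $\lceil3N/2\rceil$ non-zero roots, counted with multiplicity.

The polynomial $H_N-H_{N-1}$ is monic in $u$, and it is irreducible by (14) and Lemma 13. Let $\mathcal C$ be the irreducible curve obtained from its zero set by the birational map
$$(u,v)\mapsto(\xi,\upsilon)=\Big(\frac uv,\ \frac{((1-\kappa)u+\kappa v)^2}{v}\Big).$$
This map is an isomorphism onto its image where $v\ne0$ and $(1-\kappa)u+\kappa v\ne0$. Substituting $u(\zeta)$ and $v(\zeta)$ gives
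$$\xi=\frac{\kappa(a-\zeta)}{(1-\kappa)\zeta+\kappa},\qquad\upsilon=b\,(a-\xi),\qquad b=st\big((1-\kappa)a+\kappa\big).$$
Thus $\zeta$ is a Möbius coordinate on the line $\upsilon=b(a-\xi)$. This line is generic, because $a$ and $b$ are algebraically independent.

The only excluded values of $\zeta$ are the zeros of $q$. At a zero of $q$ other than $0$ we have $F=u^N-u^{N-1}\ne0$. Conversely, a generic line avoids the finitely many excluded points of $\mathcal C$. So the non-zero roots of $F$ correspond exactly to the points of a generic line section of $\mathcal C$.

These roots are therefore simple, and their Galois group over $\mathbb C(a,b)=\mathbb C(s+t,st)$ is $S_d$. The field $\mathbb C(s,t)$ is a quadratic extension of this field, and $\mathbb C(\lambda,\mu_1,\mu_2)=\mathbb C(s,t)(\lambda)$. Hence $\Gamma$ has index at most two in $S_d$, and it contains $A_d$. ∎
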